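\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Split}{Split}

\begin{document}

\title{Gradient laws for weakly rigid formations: Almost global convergence on triangle-connected sensing graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper shows that a distributed gradient law can converge almost globally for any number of agents in any dimension $d\ge2$, provided that the sensing graph is generically rigid and its edges are linked by chains of triangles. For every desired formation in which neighbors occupy distinct positions, we construct a potential with one term for each sensed triangle and a single distance term. Its gradient flow has no incorrect equilibrium, and almost every trajectory converges to a formation with the desired distances and angles. On these graphs, the desired shape itself can be almost globally stabilized by a potential of the sensed distances if and only if those distances determine it. The result is an existence theorem, and the formation may become arbitrarily small before it converges. A six-agent planar example shows that forbidding this can be fatal: there, every potential of the sensed distances that blows up at zero and infinite edge lengths has an incorrect local minimum.
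\end{abstract}

\section{Introduction}
Gradient laws are the usual way to turn a rigidity theory into a formation controller \cite{survey,krick}. They are static, they run in the agents' own coordinate frames, and they need no messages. Their weakness is that the potential may have local minima at incorrect formations, so most guarantees are local.

This is also the situation in weak rigidity theory, where a formation is specified by distances and angles \cite{jing,kwon}. Kwon and Ahn \cite{kwon} prove local exponential stability of the squared-error gradient law for $n$ agents in $\R^2$ and $\R^3$. Their almost global result covers three agents in the plane.

Almost global results for larger teams rely on additional structure. Chen et al.\ \cite{cbb} treat planar formations built by attaching one triangle at a time. Signed quantities give global results for sequentially built formations \cite{liu} and, through complex Laplacians, for planar shapes \cite{complex}. Linear laws stabilize a formation up to affine maps, but the symmetric ones require universal rigidity and the others are not gradient laws \cite{affine}. On complete graphs, incorrect minima can be removed by adding virtual coordinates \cite{park,crisc}. Zhao et al.\ \cite{zhao} handle every connected graph in the plane, using internal variables, communication and a common handedness. Chen et al.\ \cite{cbb} point out that, for a general rigid graph, it is unclear whether edge potentials can be chosen so that only desired formations are stable.

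This paper studies the corresponding existence question in the sensing model of \cite{kwon}. Two features of that model lead to the solution. Angles do not depend on scale, so one distance constraint is enough to set the size of a formation. Moreover, an angle constraint causes all three sides of its triangle to be sensed, so each triangle knows its shape and its size separately. We weight the shape error of each triangle by its size, which makes a formation of the wrong shape contract. We then use the decreasing sizes as clocks that schedule forces steering the shape to the right one. Finally, the single distance term restores the size.

The contributions are as follows, for generically rigid, triangle-connected sensing graphs and desired formations without coincident neighbors. First, we prove that there is a distributed gradient law with no incorrect equilibrium under which almost every trajectory converges to a formation satisfying all constraints (Theorem~\ref{thm:main}). No redundancy or construction order is assumed, and no signed measurement, virtual coordinate or memory is used. Second, we show that global rigidity of the sensing framework is necessary and sufficient for almost global stabilization of the shape by a potential of the sensed distances (Theorem~\ref{thm:iff}). Third, we show that on a six-agent wheel every such potential that blows up at zero and infinite edge lengths has an incorrect local minimum (Theorem~\ref{thm:wheel}). This answers the question of \cite{cbb} negatively for potentials of that kind.

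Our potential is not the squared-error potential of \cite{kwon}. It is designed centrally, by an inductive construction, and we give no bound on the depth or duration of the contraction.

Section~\ref{sec:pre} fixes the setting. Section~\ref{sec:pot} introduces triangle potentials, and Section~\ref{sec:steer} uses them to steer one contracting trajectory. Section~\ref{sec:main} proves almost global convergence. Section~\ref{sec:wheel} treats the wheel, and Section~\ref{sec:con} concludes.

\section{Preliminary}\label{sec:pre}
Let $d\ge2$ and $n\ge d+1$. As in \cite{kwon}, a framework $(\mathcal G,\mathcal A,p)$ consists of a graph $\mathcal G$ of distance constraints, a set $\mathcal A$ of triples carrying unsigned angle constraints, and positions $p_1,\dots,p_n\in\R^d$. The edge set $\mathcal E_s$ of the \emph{sensing graph} $\mathcal G_s$ consists of the edges of $\mathcal G$ and the three sides of every triple in $\mathcal A$. Each agent is a single integrator and measures the relative positions of its neighbors in $\mathcal G_s$ in its own frame. Let $\mathcal T$ be the set of triangles of $\mathcal G_s$, and number the agents so that $(1,2)\in\mathcal E_s$.

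We regard $p$ as an $n\times d$ matrix and use the Frobenius inner product. All our laws fix the centroid, so we work in the space $X$ of matrices with zero column sums. ``Almost every'' refers to Lebesgue measure on $X$. Put
\[
\ell_{ij}(p)=\tfrac12\norm{p_i-p_j}^2,\qquad \ell=(\ell_e)_{e\in\mathcal E_s},\qquad
\chi=\{p\in X:\ \ell_e(p)>0\text{ for all }e\in\mathcal E_s\}.
\]
For a \emph{stress} $w\in\R^{\mathcal E_s}$, let $L(w)=\sum w_{ij}(\mathbf e_i-\mathbf e_j)(\mathbf e_i-\mathbf e_j)^\top$. For every configuration $p$ and curve $\gamma$,
\begin{equation}\label{eq:work}
\ip{L(w)p}{p}=2\ip{w}{\ell(p)},\qquad \ip{L(w)\gamma}{\gamma'}=\ip{w}{\ell(\gamma)'}.
\end{equation}
A \emph{potential of the sensed distances} is a function $V=\Phi\circ\ell$ on $\chi$. For smooth $\Phi$, its gradient law is
\begin{equation}\label{eq:law}
\dot p=-\nabla V(p)=-L(w)p,\qquad w=\nabla\Phi(\ell(p)).
\end{equation}
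If $\Phi$ is a sum of edge terms and triangle terms, then agent $i$ can compute every $w_{ij}$ from its own measurements, and \eqref{eq:law} is distributed.

We call $p$ \emph{infinitesimally rigid} if the map $w\mapsto L(w)p$ has rank $dn-d(d+1)/2$. Then $p$ has rank $d$, and the range of this map is the orthogonal complement in $X$ of the rotations $\{pJ:J^\top=-J\}$. The property is preserved by $p\mapsto pA$ for invertible $A$, and we call such $pA$ an \emph{affine image} of $p$. A \emph{similar copy} of $p$ is a positive multiple of $pQ$ with $Q$ orthogonal. The framework $(\mathcal G_s,p)$ is \emph{globally rigid} if $\ell(q)=\ell(p)$ implies that $q$ is congruent to $p$.

\begin{assumption}\label{as}
The graph $\mathcal G_s$ is generically rigid, that is, some configuration is infinitesimally rigid. It is also \emph{triangle-connected}: every edge lies in a triangle, and any two triangles are joined by a chain of triangles in which consecutive ones share an edge. The desired configuration $p^*$ lies in $\chi$.
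\end{assumption}

This assumption is in force throughout. Write $\ell^*=\ell(p^*)$ and $\mathcal P^s=\{p\in X:\ell(p)=\ell^*\}$.

\begin{remark}\label{rem:gwr}
All constraints of $(\mathcal G,\mathcal A)$ are smooth functions of $\ell$ on $\chi$, so every point of $\mathcal P^s$ satisfies them. For the same reason, a framework $(\mathcal G,\mathcal A,p^*)$ that spans $\R^d$ and is generalized infinitesimally weakly rigid (GIWR) in the sense of \cite{kwon} has $p^*$ infinitesimally rigid. If it is globally generalized weakly rigid (globally GWR), then $(\mathcal G_s,p^*)$ is globally rigid. In the plane, every connected triangle-connected graph is generically rigid. In $\R^3$, the assumption covers all triangulated spheres \cite{gluck}. These are minimally rigid, and some, such as the octahedron, cannot be built by adding vertices of degree three.
\end{remark}

We use two standard facts about gradient flows.
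\begin{enumerate}[(F1)]
\item An analytic $f\ge0$ satisfies $\norm{\nabla f}\ge cf^\theta$ near any compact set of its zeros, with $c>0$ and $0<\theta<1$. A gradient trajectory converges if it accumulates at a point near which the potential is analytic \cite{loj}. Local minima of analytic potentials are Lyapunov stable \cite{absil}.
\item For a smooth potential, the points whose trajectories converge to a critical point with a negative Hessian eigenvalue form a null set. This follows from the center-stable manifold theorem \cite{shub} and a countable covering.
\end{enumerate}

\section{Triangle potentials}\label{sec:pot}
This section defines a potential under which wrong shapes contract, and describes which forces can be added without losing that property.

\subsection{The basic potential}
For $T\in\mathcal T$, let $\ell_T\in\R^3_{>0}$ collect the three entries of $\ell$ on $T$. The \emph{size} $\sigma_T$ is their sum, and the \emph{shape} is $a_T=\ell_T/\sigma_T$. For a nondegenerate triangle, $a_T$ depends only on the angles. Note that $\sigma_T\le2\norm p^2$ and $\ell_{12}\le\norm p^2$. Let $a_T^*=a_T(p^*)$, and call $T$ \emph{off target} if $a_T\ne a_T^*$. Define
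\begin{equation}\label{eq:u}
u_T(\ell_T)=\sigma_T\sum_{e\in T}\frac{(a_{T,e}-a^*_{T,e})^2}{a_{T,e}}
=\sum_{e\in T}\frac{(a^*_{T,e}\sigma_T)^2}{\ell_e}-\sigma_T,\qquad U=\sum_{T\in\mathcal T}u_T .
\end{equation}
The function $u_T$ is convex, nonnegative and homogeneous of degree one in $\ell_T$. It vanishes exactly on the \emph{target ray} $\R_{>0}a_T^*$. We abbreviate $u_T(\ell_T(p))$ to $u_T(p)$. Let $\mathcal S=\{x\in\chi:\norm x=1\}$, and let $\grad$ denote the gradient on $\mathcal S$.

\begin{lemma}\label{lem:U}
The following statements hold.
\begin{enumerate}[(i)]
\item The sublevel sets of $U$ on $\mathcal S$ are compact, and $U(p)=0$ if and only if $\ell(p)$ is proportional to $\ell^*$.
\item There are $\eta,c>0$ and $\theta\in(0,1)$ such that $\norm{\grad U}\ge cU^\theta$ wherever $U\le2\eta$ on $\mathcal S$. Moreover, $U$ is bounded on $\{x\in\mathcal S:\norm{\grad U}\le1\}$.
\item Let $\mathcal K$ be the set of critical points of $U|_{\mathcal S}$ with $U>0$ and positive semidefinite Hessian. Then $\mathcal K$ is compact, and all its points have rank $d$.
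\end{enumerate}
\end{lemma}
\begin{proof}
(i) On $\mathcal S$ the largest $\sigma_T$ is bounded below. By \eqref{eq:u}, $\ell_e\ge(a^*_{T,e}\sigma_T)^2/(U+2)$ for $e\in T$. On a sublevel set, a positive lower bound therefore passes along chains of triangles to all edges. If $U=0$, then each $\ell_T$ is a multiple of $\ell_T^*$, and adjacent triangles have the same factor.

(ii) The inequality follows from (i) and (F1). If the last claim failed, there would be a semialgebraic curve in $\mathcal S$ on which $\norm{\grad U}\le1$ and $U\to\infty$. This is impossible, since a bounded semialgebraic curve has finite length.

(iii) Compactness follows from (i) and (ii). For the rank, we adapt the stress-matrix argument used for degenerate equilibria in \cite{sun,kwon}. Let $x\in\mathcal K$, and let $w$ be the gradient of $U$ with respect to $\ell$ at $\ell(x)$. Convexity and homogeneity give $\ip w{\ell^*}\le U(p^*)=0$. Thus some nonzero column $\xi$ of $p^*$ has $\xi^\top L(w)\xi\le0$. If $xv=0$ for a unit vector $v\in\R^d$, then
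\[
\frac{U(x+t\xi v^\top)}{\norm{x+t\xi v^\top}^2}=U(x)+t^2\Big(\tfrac12\xi^\top L(w)\xi-U(x)\norm\xi^2\Big)+O(t^4).
\]
The coefficient of $t^2$ is negative, which contradicts $x\in\mathcal K$.
\end{proof}

The number $\eta$ is fixed from now on. The trajectory of $-\nabla U$ from $x\in\mathcal K$ is $e^{-2U(x)t}x$: it keeps its wrong shape and collapses. These are the trajectories that must be redirected.

\subsection{Admissible potentials}
Write $\mathsf DF=\ip{\nabla F(\ell_T)}{\ell_T}$ for the radial derivative of a function $F$ of $\ell_T$. Thus $\mathsf Du_T=u_T$.

\begin{definition}[Admissibility]
A smooth function $F_T$ on $\R^3_{>0}$ is \emph{admissible} if $F_T-u_T$ has compact support disjoint from the target ray, and $\mathsf DF_T>0$ off that ray. For a family $F=(F_T)$ of such functions, put $V_F(p)=\sum_TF_T(\ell_T(p))$.
\end{definition}

By compactness, $\mathsf DF_T\ge c_1u_T$ for some $c_1>0$. Integration along rays gives $F_T\ge c_1u_T$. A $C^1$-small change with support in a fixed compact set off the target ray preserves admissibility.

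Let $c:[0,\bar s]\to\R^3_{>0}$ be a smooth curve that avoids the target ray and whose size has negative derivative. Let $g(s)\in\R^3$ be smooth and vanish near $s=0$. Extend both slightly beyond the interval. Since the size determines $s$, the formula
\begin{equation}\label{eq:ext}
f(\ell_T)=\zeta(\ell_T)\Big(\int_0^s\ip g{c'}+\ip{g(s)}{\ell_T-c(s)}\Big),\qquad s=s(\sigma_T),
\end{equation}
defines a smooth function. Here $\zeta$ is a cutoff with small support that equals one near the curve. Differentiation gives $\nabla f(c(s))=g(s)$. The function $f$ is supported at sizes smaller than that of $c(0)$, and it is $C^1$-small when $g$ is. The next lemma allows large forces.

\begin{lemma}\label{lem:real}
Let $F_T$ be admissible. Let $c$ be as above, with shape $a(s)$ and initial size $\sigma_+$, and let $\sigma_->0$ be smaller than its final size. Let $w(s)\in\R^3$ be smooth and equal to $\nabla F_T(c(s))$ near $s=0$. Put $E(s)=F_T(c(0))+\int_0^s\ip w{c'}$, and suppose that
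\begin{enumerate}[(a)]
\item $\ip{w(s)}{c(s)}>0$ for all $s$;
\item $E(s)>E(s')$ whenever $s<s'$ and $a(s)=a(s')$;
\item $F_T(\sigma_-a(s))<E(s)<F_T(\sigma_+a(s))$ for all $s>0$.
\end{enumerate}
Then there is an admissible $\tilde F_T$, equal to $F_T$ at sizes outside $(\sigma_-,\sigma_+)$, with $\tilde F_T(c(s))=E(s)$ and $\nabla\tilde F_T(c(s))=w(s)$.
\end{lemma}
\begin{proof}
Let $F^0=F_T+f$, where $f$ is given by \eqref{eq:ext} for $g=w-\nabla F_T(c)$ and is supported at sizes in $(\sigma_-,\sigma_+)$. Then $F^0$ has the required values and gradients along $c$. It remains to repair its radial derivative.

Fix a shape $a_0$ visited by $c$. Let $Z$ be the compact set consisting of $\sigma_\pm$ and all $\sigma$ for which $\sigma a_0$ lies on $c$. The function $\sigma\mapsto F^0(\sigma a_0)$ is strictly increasing on $Z$ by (b) and (c). Its derivative is positive on $Z$ by (a) and admissibility of $F_T$. The points with nonpositive derivative therefore lie in finitely many gaps of $Z$. At the two ends of each gap, the values are correctly ordered and the derivatives are positive. Hence there is $\varphi\in C_c^\infty((\sigma_-,\sigma_+)\setminus Z)$ such that $F^0(\sigma a_0)+\varphi(\sigma)$ has positive derivative.

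For shapes in a small neighborhood of $a_0$, this positivity persists, and no point of $c$ with such a shape has size in the support of $\varphi$. Cover the visited shapes by finitely many such neighborhoods, relatively compact and avoiding $a^*_T$, with functions $\varphi_j$. Take a partition of unity $\zeta_0+\sum_j\zeta_j=1$ in the shape variable, with $\zeta_j$ supported in the $j$th neighborhood and $\zeta_0=0$ near the visited shapes. Set
\[
\tilde F_T=\zeta_0F_T+\sum_j\zeta_j\,(F^0+\varphi_j).
\]
The weights are constant on rays, so $\mathsf D\tilde F_T>0$ off the target ray. Near $c$ we have $\tilde F_T=F^0$.
\end{proof}

We also need to distribute a stress among the triangles. A vector indexed by the edges of $T$ is regarded as a stress by extending it with zeros.

\begin{lemma}\label{lem:split}
Let $w,v\in\R^{\mathcal E_s}$ with all $v_e\neq0$, and let the numbers $\rho_T$ satisfy $\sum_T\rho_T=\ip wv$. There are stresses $(w_T)=\Split(w;v,\rho)$, with $w_T$ supported on $T$, such that $\sum_Tw_T=w$ and $\ip{w_T}v=\rho_T$. They depend smoothly on the data and are unchanged when $v$ and $\rho$ are multiplied by the same nonzero number.
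\end{lemma}
\begin{proof}
Consider the linear map that sends a family $(b_T)$, with $b_T$ supported on $T$, to $\sum_Tb_T$ together with the entry sums of the $b_T$. It is the incidence map of the bipartite graph of edges and triangles. This graph is connected, so the range is $\{(b,\rho):\sum b_e=\sum\rho_T\}$. Apply a fixed linear right inverse to $((w_ev_e)_e,\rho)$, and divide the entries by $v_e$.
\end{proof}

\section{Steering a contracting formation}\label{sec:steer}
We now show that an admissible potential can take any $x\in\mathcal K$ close to the desired shape. Let $\mathcal R$ be the set of infinitesimally rigid configurations in $\chi$ with all triangles off target. It is open, and its complement lies in a proper algebraic subset of $X$.

If $p$ is infinitesimally rigid, then $L(\omega)p=p$ has a solution, because $p$ is orthogonal to the rotations. Let $\omega^\sharp(p)$ be the solution of least norm. It is smooth in $p$ and is the same for all affine images of $p$.

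\subsection{Changing the shape slowly}
Suppose that $\gamma'=-L(\omega(s))\gamma$ and that $\ell_e(\gamma)'<0$ for all $e$. Given smooth functions $E_T(s)$ with $\sum_TE_T'<0$, define
\begin{equation}\label{eq:forces}
\nu=-\frac{\sum_TE_T'}{\norm{\gamma'}^2}>0,\qquad (w_T)=\Split\big(\nu\omega;\ \ell(\gamma)',\ (E_T')\big).
\end{equation}
The condition of Lemma~\ref{lem:split} holds by \eqref{eq:work}. We obtain
\begin{equation}\label{eq:forces2}
\nu\gamma'=-L\Big(\sum_Tw_T\Big)\gamma,\qquad \ip{w_T}{\ell_T(\gamma)'}=E_T'.
\end{equation}
Thus the forces $w_T$ produce $\gamma$ up to a change of time, with $E_T$ as the energy of triangle $T$.

\begin{definition}[Descent]
A \emph{descent} is a pair of smooth maps $x(s)\in\chi$ and $\omega(s)\in\R^{\mathcal E_s}$ on a compact interval such that $\gamma=e^{-s}x$ solves $\gamma'=-L(\omega)\gamma$ and the following hold.
\begin{enumerate}[(D1)]
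\item All triangles are off target, $\ell_e(\gamma)'<0$ for all $e$, and $U(\gamma)'<0$.
\item The forces \eqref{eq:forces} for $E_T=u_T(\gamma)$ satisfy $\ip{w_T}{\ell_T(\gamma)}>0$.
\item Near each end, $x$ is a constant in $\mathcal R$ and $\omega=\omega^\sharp(x)$.
\end{enumerate}
We write $y\to z$ if some descent leads from $y$ to a similar copy of $z$.
\end{definition}

Descents can be scaled, rotated, reflected and, by (D3), concatenated. Hence the relation $\to$ is transitive.

\begin{lemma}\label{lem:slow}
Let $M>0$, and let $\mathcal C\subset\chi$ be a compact set on which all triangles are off target. There is $\epsilon>0$ such that (D1) and (D2) hold for every solution $\gamma=e^{-s}x$ of $\gamma'=-L(\omega)\gamma$ with $x\in\mathcal C$, $\norm\omega\le M$ and $\norm{x'}\le\epsilon$.
\end{lemma}
\begin{proof}
Uniformly on $\mathcal C$,
\[
e^{2s}\ell(\gamma)'=-2\ell(x)+O(\epsilon),\qquad e^{2s}u_T(\gamma)'=-2u_T(x)+O(\epsilon),\qquad e^s\gamma'=-x+O(\epsilon).
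\]
This gives (D1) and shows that $\nu$ and $w_T$ are bounded independently of small $\epsilon$. The second identity in \eqref{eq:forces2} now gives $\ip{w_T}{\ell_T(x)}=u_T(x)+O(\epsilon)>0$.
\end{proof}

The infinitesimally rigid configurations may form many components. We pass between them while the formation is almost collinear, since its transverse coordinates then hardly affect the lengths.

\begin{lemma}\label{lem:connect}
We have $y\to z$ for all $y,z\in\mathcal R$.
\end{lemma}
\begin{proof}
\emph{Step 1: one component.} Suppose that $y$ and $z$ lie in the same component of the infinitesimally rigid configurations. The sets $\{p_i=p_j\}$ and $\{a_T=a_T^*\}$ are semialgebraic of codimension at least two. Indeed, in the latter set, one vertex lies on two spheres centered at the other two. So a smooth path $x$ in $\mathcal R$, constant near its ends, joins $y$ to $z$.

Let $xJ$, with $J(s)$ skew, be the projection of $x'$ onto the rotations. Replacing $x$ by $xQ$, where $Q'=-JQ$ and $Q$ starts at the identity, makes $x'$ orthogonal to the rotations. Let $\omega$ be the least-norm solution of $L(\omega)x=x-x'$. It stays bounded when the path is traversed more slowly, so Lemma~\ref{lem:slow} gives $y\to z$.

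In particular, $y\to yA$ whenever both lie in $\mathcal R$. To see this, write $A=BQ$ with $B$ positive definite and $Q$ orthogonal, and join $I$ to $B$ by a segment.

\emph{Step 2: a common column.} For $\xi\in\mathbf 1^\perp\subset\R^n$ and $T=\{i,j,k\}$, put
\[
\kappa_T=(\xi_j-\xi_k)\mathbf e_i+(\xi_k-\xi_i)\mathbf e_j+(\xi_i-\xi_j)\mathbf e_k\ \in\ \mathcal W:=\{\mathbf 1,\xi\}^\perp .
\]
Call $\xi$ \emph{good} if its entries are distinct, all triangles of the collinear configuration $(\xi,0)$ are off target, and $\ip{\kappa_T}{\kappa_{T'}}\ne0$ whenever $T$ and $T'$ share an edge. For $T'=\{i,j,l\}$, this inner product is $\pm[(\xi_j-\xi_k)(\xi_j-\xi_l)+(\xi_k-\xi_i)(\xi_l-\xi_i)]$. Hence every $\xi$ outside a proper algebraic set is good.

For good $\xi$, the vectors $\kappa_T$ span $\mathcal W$. Indeed, a vector orthogonal to all of them is an affine function of $\xi$ on each triangle, and these functions agree on adjacent triangles. Each $\kappa_T\kappa_T^\top$ has the form $L(b)$ with $L(b)\xi=0$. By Lemma~\ref{lem:lie} in the Appendix, products of exponentials of such matrices give every linear map of $\mathcal W$ with positive determinant.

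Suppose that $y,z\in\mathcal R$ share a good column $\xi$. They have affine images $(\xi,Y)$ and $(\xi,Z)$ in which the columns of $Y$ and $Z$ lie in $\mathcal W$. After changing the sign of a column of $Z$ if necessary, one of the above products sends $Y$ to $Z$.

Solve $\gamma'=-L(\omega)\gamma$ from $(\xi,Y)$ with $\omega=\omega^\sharp(y)+b(s)$. Here $b$ vanishes near both ends and consists of smooth consecutive pulses, one for each factor of the product. If the total duration is short, the endpoint is as close to $(\xi,Z)$ as we wish. On a further short interval, use $\omega=(1-\alpha)\omega^\sharp(y)+\alpha\,\omega^\sharp(\gamma)$, where $\alpha(s)$ rises smoothly from $0$ to $1$ and then stays there. This yields a smooth stress $\omega(s)$ and a solution
\[
\gamma(s)=e^{-s}(\xi,Y(s)),
\]
with $Y(s)$ constant near both ends and $(\xi,Y(s))$ ending near $(\xi,Z)$.

The equation is linear in each column. For every $\tau>0$, the same $\omega$ therefore also produces $x_\tau(s)=(\xi,\tau Y(s))$. As $\tau\to0$, we have $x_\tau\to(\xi,0)$ and $x_\tau'\to0$ uniformly. By Lemma~\ref{lem:slow}, $(x_\tau,\omega)$ is a descent for small $\tau$. It starts at an affine image of $y$ and ends at an affine image of a configuration near $z$. Step 1 now gives $y\to z$.

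\emph{Step 3: the general case.} By Step 1 we may perturb $y$ and $z$. Let $m$ consist of the first column of $y$ and the last $d-1$ columns of $z$. After a small perturbation, $m\in\mathcal R$ and its first two columns are good. Step 2 gives $y\to m\to z$.
\end{proof}

\subsection{Leaving a collapsing trajectory}
A point of $\mathcal K$ need not lie in $\mathcal R$. Small changes of the potential correct this.

\begin{lemma}\label{lem:start}
Let $x\in\mathcal K$ and $\sigma_0>0$. There is an admissible family $F$, with $F_T=u_T$ at sizes at least $\sigma_0$, such that the trajectory $p$ of $-\nabla V_F$ from $x$ reaches $\mathcal R$ at some time $t_0$ and has $\dot\sigma_T<0$ on $[0,t_0]$ for all $T$.
\end{lemma}
\begin{proof}
Start with $F_T=u_T$, and follow $e^{-2U(x)t}x$ to a time $t_0$ at which all sizes are below $\sigma_0$. We repeatedly advance $t_0$ slightly, changing $F_T$ only at sizes below $\sigma_T(p(t_0))$. Such changes do not affect the earlier trajectory. Small changes over short times keep $\dot\sigma_T<0$ and keep off-target triangles off target.

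We first move all triangles off target. Since $U(x)>0$, at least one is off target initially. If not all are, choose $T'=\{i,j,l\}$ off target and $T=\{i,j,k\}$ on target at $t_0$. If $T$ is off target at later times arbitrarily close to $t_0$, advance to one of them. Otherwise, $T$ stays on target on a short interval, and we fix an interior time $t_1$. Since
\[
\ip{p_i-p_l}{p_i-p_j}+\ip{p_j-p_l}{p_j-p_i}=2\ell_{ij}>0,
\]
we may assume that the first summand is positive at $t_1$.

Let $\mathbf 1_{il}$ be the unit stress on $(i,l)$. Let $\phi(t)$ be smooth, zero for $t\le t_1$ and positive afterwards. Add $\epsilon f$ to $F_{T'}$, where $f$ is given by \eqref{eq:ext} for the curve $\ell_{T'}(p(t))$ and $g=\phi\mathbf 1_{il}$. By the variational equation, the derivative of $p(t)$ with respect to $\epsilon$ at $\epsilon=0$ is
\[
-\Big(\int_{t_1}^t\phi\Big)\big(L(\mathbf 1_{il})p(t_1)+o(1)\big)\qquad\text{as }t\downarrow t_1 .
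\]
The direction $L(\mathbf 1_{il})p(t_1)$ changes $\ell_{ij}$ but not $\ell_{jk}$. So $T$ is off target at a fixed $t$ close to $t_1$ for all small $\epsilon>0$. After finitely many steps, all triangles are off target.

We next obtain infinitesimal rigidity. On a short interval $[t_0,t_1]$, put $w_T(t)=\nabla F_T(\ell_T(p(t)))$. For smooth stresses $b_T(t)$ supported on $T$ and vanishing near $t_0$, let $p_\epsilon$ solve
\[
\dot p_\epsilon=-L\Big(\sum_T(w_T+\epsilon b_T)\Big)p_\epsilon,\qquad p_\epsilon(t_0)=p(t_0).
\]
The matrix $p(t_0)$ has rank $d$, by Lemma~\ref{lem:U}(iii) and the form of \eqref{eq:law}. Apply Lemma~\ref{lem:lie} to the vectors $\mathbf e_i-\mathbf e_j$, $(i,j)\in\mathcal E_s$. It shows that piecewise constant stresses take $p(t_0)$ to every point of an open subset of $X$. By smoothing one such stress, we can choose the $b_T$ so that $p_\epsilon(t_1)$ is infinitesimally rigid for $\epsilon=1$. The relevant minor is analytic in $\epsilon$, so the same holds for all small $\epsilon\ne0$.

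Finally, add to $F_T$ the function \eqref{eq:ext} for the curve $\ell_T(p_\epsilon)$ and $g=w_T+\epsilon b_T-\nabla F_T(\ell_T(p_\epsilon))$. It tends to zero in $C^1$ as $\epsilon\to0$, with support in a fixed compact set off the target ray. For small $\epsilon$, the new family is admissible and has $p_\epsilon$ as a trajectory.
\end{proof}

\begin{theorem}\label{thm:steer}
Let $x\in\mathcal K$ and $\sigma_0>0$. There are $b\in(0,\sigma_0)$ and an admissible family $F$, with $F_T=u_T$ at sizes outside $(b,\sigma_0)$, such that the trajectory of $-\nabla V_F$ from $x$ reaches a point $z$ with
\begin{equation}\label{eq:goal}
\norm z^2>b/2,\qquad V_F(z)<\eta b/2 .
\end{equation}
\end{theorem}
\begin{proof}
Take $F$ and $p$ from Lemma~\ref{lem:start}. Choose a time interval on which $p\in\mathcal R$ and each $a_T(p(t))$ is constant or injective. This is possible by shrinking the interval once for each $T$ whose shape is not constant. Shift time so that the interval starts at $0$, and fix an interior point $s_0$. We build a curve $\gamma$ from $p(0)$, together with forces $w_T$ and energies
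\[
E_T(s)=F_T(\ell_T(p(0)))+\int_0^s\ip{w_T}{\ell_T(\gamma)'},
\]
in three parts. Write $a_T(s)=a_T(\gamma(s))$ and $\sigma_{T,+}=\sigma_T(p(0))$.

\emph{Part 1: stop the shape.} Let $\lambda$ be smooth, with $\lambda=0$ on $[0,s_0]$, $0\le\lambda'\le1$, and $\lambda'=1$ for $s\ge s_0+h$. Put $\mu=s-\lambda$. For $s\le s_0+2h$, define
\[
\gamma=e^{-\lambda}p(\mu),\qquad w_T=\mu'\,\nabla F_T(\ell_T(p(\mu)))+\lambda'\,\omega_T,
\]
where $(\omega_T)=\Split(\omega^\sharp(\gamma);\ell(\gamma),\rho)$ with all $\rho_T=\norm\gamma^2/(2|\mathcal T|)$. Then $\gamma'=-L(\sum w_T)\gamma$, all sizes have negative derivative, and $\ip{w_T}{\ell_T(\gamma)}>0$. We have $E_T=F_T(\ell_T(\gamma))$ on $[0,s_0]$, and both $E_T$ and $\gamma$ change by $O(h)$ afterwards. For small $h$, it follows that
\begin{equation}\label{eq:upper}
0<E_T(s)<F_T(\sigma_{T,+}a_T(s))\qquad(s>0).
\end{equation}

\emph{Part 2: contract.} On $[s_0+h,s_0+2h]$ we have $\gamma'=-\gamma$, and the forces agree with \eqref{eq:forces} for $\omega=\omega^\sharp(\gamma)$. Continue this contraction up to a large $s_1$, and put $\sigma_{T,1}=\sigma_T(\gamma(s_1))$. Choose $s_1$ so that $\sigma_{T,1}$ is below all sizes in the support of $F_T-u_T$, and so that $u_T(\sigma_{T,1}a_T(s))<E_T(s)$ on Part 1. Continue $E_T$ smoothly, with $E_T'<0$ and $E_T=u_T(\gamma)$ near $s_1$, and define the forces by \eqref{eq:forces}. Then $\ip{w_T}{\ell_T(\gamma)}=-E_T'/2>0$, the inequality \eqref{eq:upper} persists, and
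\begin{equation}\label{eq:lower}
E_T(s)\ge u_T(\sigma_{T,1}a_T(s))\qquad(0\le s\le s_1).
\end{equation}

\emph{Part 3: descend.} Choose $z_0\in\mathcal R$ so close to $p^*$ that $U(z_0)<\frac\eta4\min_T\sigma_T(z_0)$. By Lemma~\ref{lem:connect}, we can append a descent along which $\gamma$ runs to a similar copy $z$ of $z_0$. On this part, $E_T=u_T(\gamma)=F_T(\ell_T(\gamma))$. Put $b=\frac12\min_T\sigma_T(z)$.

We apply Lemma~\ref{lem:real} to each $T$, with $\sigma_-=b$. Condition (a) has been checked on all three parts. Condition (c) follows from \eqref{eq:upper} and \eqref{eq:lower} on Parts 1 and 2, and from $\mathsf DF_T>0$ on Part 3. For (b), let $s<s'$ have the same shape.
\begin{itemize}
\item If $s'\le s_1$, the shape is constant on $[s,s']$ by our choice of interval. Then $E_T'<0$ there, by (a).
\item If $s\le s_1<s'$, then $E_T(s')<u_T(\sigma_{T,1}a_T(s))\le E_T(s)$ by \eqref{eq:lower}.
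\item If $s_1<s$, the inequality follows from homogeneity of $u_T$.
\end{itemize}
The resulting family leaves the trajectory from $x$ to $p(0)$ unchanged. By \eqref{eq:forces2}, that trajectory then follows $\gamma$ to $z$. At $z$ the potential equals $U(z)<\eta b/2$, and $\norm z^2\ge\sigma_T(z)/2\ge b$.
\end{proof}

\section{Application to formation control: almost global convergence of $n$-agent formations in $\R^d$}\label{sec:main}
Theorem~\ref{thm:steer} redirects a neighborhood of one collapsing trajectory. We now place finitely many such corrections, repeatedly, at smaller and smaller scales.

\subsection{The control law and its equilibria}
Fix a compact neighborhood $\mathcal N$ of $\mathcal K$ in $\mathcal S$, and let $\sigma_0>0$ be smaller than all triangle sizes on $\mathcal N$. Apply Theorem~\ref{thm:steer} at every point of $\mathcal K$. By compactness and continuous dependence, we obtain sets $\mathcal N_1,\dots,\mathcal N_q\subset\mathcal N$, open in $\mathcal S$ and covering $\mathcal K$, together with families $F^j$ and numbers $b_j$, that have the following property.
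\begin{enumerate}
\item[(P)] For all sufficiently small $\delta\ge0$, the gradient trajectory of $V_{F^j}-\delta\ell_{12}$ from any point of $\mathcal N_j$ reaches a point $z$ satisfying \eqref{eq:goal} for $F^j$ and $b_j$.
\end{enumerate}
If $\mathcal K$ is empty, take $q=0$. Put $f^j_T=F^j_T-u_T$.

Choose a smooth convex function $\psi$ such that $\psi(t)=-t$ for $t\le\ell_{12}^*/2$, and such that $\psi$ is a strictly convex quadratic with minimum at $\ell^*_{12}$ on a neighborhood of $[\ell^*_{12},\infty)$.

\begin{definition}[Scheduled potential]
Let $(j_k,r_k)$ be a finite or infinite sequence with $1\le j_k\le q$, $r_k>0$ and $r_{k+1}^2\sigma_0<r_k^2b_{j_k}$. Its \emph{scheduled potential} is
\begin{equation}\label{eq:V}
V=\sum_{T\in\mathcal T}V_T(\ell_T)+\delta\psi(\ell_{12}),\qquad
V_T(\ell_T)=u_T(\ell_T)+\sum_kr_k^2\,f_T^{j_k}(\ell_T/r_k^2).
\end{equation}
\end{definition}

The corrections occupy disjoint ranges of sizes, which can accumulate only at zero. Thus $V$ is smooth on $\chi$, and its gradient law is distributed. Since only finitely many families $F^j$ are used, two facts hold uniformly over all schedules. First, there is $c_1>0$ with
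\begin{equation}\label{eq:c1}
\mathsf DV_T\ge c_1u_T,\qquad V_T\ge c_1u_T .
\end{equation}
Second, $V_T=u_T$ at all sizes when the shape lies in a fixed neighborhood of $a_T^*$.

\begin{lemma}\label{lem:eq}
For all sufficiently small $\delta>0$, the following hold.
\begin{enumerate}[(i)]
\item The function $H=U-\delta\ell_{12}$ on $\mathcal S$ has no critical value in $[0,\eta]$. Its critical points with $H>\eta$ and positive semidefinite Hessian lie in $\mathcal N_1\cup\dots\cup\mathcal N_q$.
\item For every schedule, the set of critical points of $V$ in $\chi$ is $\mathcal P^s$.
\item For every schedule, each maximal trajectory either tends to $0$, or exists for all $t\ge0$ and converges to a point of $\mathcal P^s$. The second case occurs exactly when $V$ becomes negative. The convergence is exponential if the limit is infinitesimally rigid.
\end{enumerate}
\end{lemma}
\begin{proof}
We begin with an estimate. Suppose that $0<|g|\le\delta$ and that $x\in\mathcal S$ is a critical point of $(U+g\ell_{12})|_{\mathcal S}$ with $U(x)\le2\eta$. Lemma~\ref{lem:U}(ii) gives $cU(x)^\theta\le2|g|$. Since $\theta<1$ and $\ell_{12}$ is bounded below on this sublevel set, for small $\delta$ we get
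\begin{equation}\label{eq:small}
U(x)<|g|\,\ell_{12}(x).
\end{equation}

(i) Take $\delta\le\eta$. At a critical point with $H\le\eta$ we have $U\le2\eta$, so \eqref{eq:small} gives $H<0$. Suppose that the second claim fails along a sequence $\delta\to0$. The offending points have $\norm{\grad U}\le2\delta$, so they lie in a compact set by Lemma~\ref{lem:U}. Any accumulation point belongs to $\mathcal K$ but to no $\mathcal N_j$, a contradiction.

(ii) The points of $\mathcal P^s$ are the global minimizers of $V$. Conversely, let $p$ be critical, and put $x=p/\norm p$ and $g=\delta\psi'(\ell_{12}(p))\ge-\delta$. By \eqref{eq:work},
\[
\sum_T\mathsf DV_T+g\,\ell_{12}(p)=0 .
\]
With \eqref{eq:c1}, this gives $g\le0$ and $U(x)\le\delta/c_1$. For small $\delta$, all shapes are then so close to their targets that $V=U+\delta\psi(\ell_{12})$ near $p$. Hence $x$ is critical for $U+g\ell_{12}$, and $U(x)=|g|\ell_{12}(x)$. This contradicts \eqref{eq:small} unless $g=0$. Therefore $U(p)=0$ and $\ell_{12}(p)=\ell^*_{12}$, so $p\in\mathcal P^s$.

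(iii) Each set $\{V\le C,\ \norm p\ge r\}$ with $r>0$ is compact in $\chi$. Indeed, \eqref{eq:c1} bounds $U(p/\norm p)$ there, so $p/\norm p$ lies in a compact subset of $\mathcal S$, and the term $\psi(\ell_{12})$ then bounds $\norm p$. A trajectory that does not tend to $0$ therefore accumulates at a point of $\chi$. It exists for all time, and that point is critical. Since $V$ is analytic near $\mathcal P^s$, (F1) gives convergence.

We have $V<0$ on $\mathcal P^s$. On a trajectory tending to $0$, the bound $V\ge\delta\psi(\ell_{12})\to0$ and monotonicity give $V\ge0$ throughout.

Finally, $V$ has positive definite Hessian at $\ell^*$ as a function of $\ell$: the Hessian of $U$ has kernel $\R\ell^*$, and $\psi''(\ell^*_{12})>0$. At an infinitesimally rigid point of $\mathcal P^s$, the Hessian in $X$ is thus positive definite transversally to the rotation orbit, which consists of equilibria. This gives exponential convergence.
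\end{proof}

\subsection{Almost global convergence}
Fix $\delta>0$ for which (P) and Lemma~\ref{lem:eq} hold.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as}, there is a potential of the form \eqref{eq:V} whose distributed gradient law has $\mathcal P^s$ as its set of equilibria in $\chi$, and for which almost every trajectory exists for all $t\ge0$ and converges to a point of $\mathcal P^s$. The convergence is exponential whenever the limit is infinitesimally rigid.
\end{theorem}
\begin{proof}
For a scheduled potential $V$, let $\mathcal Z(V)$ be the set of initial points whose trajectories tend to $0$. It is closed in $\chi$ by Lemma~\ref{lem:eq}(iii). Fix a probability measure $\mathfrak m$ on $\chi$ with positive density. We must find a schedule with $\mathfrak m(\mathcal Z(V))=0$.

\emph{Step 1: where collapsing trajectories go.} Let $V$ have a finite schedule, so that $V=H$ near $0$. There, $x=p/\norm p$ satisfies
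\begin{equation}\label{eq:polar}
\dot x=-\grad H(x),\qquad \frac d{dt}\log\norm p=-2H(x).
\end{equation}
The function $H$ is analytic and has compact sublevel sets on $\mathcal S$. Along a trajectory tending to $0$, the point $x(t)$ therefore converges to a critical point of $H|_{\mathcal S}$. Its value is nonnegative by \eqref{eq:polar}, and hence exceeds $\eta$. By (F2) and Lemma~\ref{lem:eq}(i), the limit lies in some $\mathcal N_j$ for almost every initial point in $\mathcal Z(V)$. If $q=0$, the proof is complete. Otherwise, choose $j$ so that the set $\mathcal Z_j$ of initial points with limit in $\mathcal N_j$ has measure at least $\mathfrak m(\mathcal Z(V))/q$.

\emph{Step 2: adding one correction.} Let $V^r$ be obtained by appending $(j,r)$ to the schedule. A trajectory of $V$ that converges to $\mathcal P^s$ has its triangle sizes bounded below. It is therefore also a trajectory of $V^r$ for all small $r$.

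Now fix an initial point in $\mathcal Z_j$. From some time on, its trajectory under $V$ has $x(t)\in\mathcal N_j$ and decreasing norm. For small $r$, all its triangle sizes exceed $r^2\sigma_0$ until its norm reaches $r$. The trajectory under $V^r$ thus arrives at a point of $r\mathcal N_j$. Apply (P), scaled by $r$. For small $r$, this motion takes place below the earlier corrections and in the range where $\psi$ is linear. So the trajectory reaches a point $z$ with
\[
\norm z^2>R^2,\qquad V^r(z)<\eta R^2,\qquad\text{where }R^2=r^2b_j/2 .
\]
On the ball $\norm p\le R$, all sizes are at most $r^2b_j$, so $V^r=H$ there. Suppose that the trajectory tends to $0$. At its last passage through $\norm p=R$ we would have $H(x)<\eta$, and $H(x)$ would not increase afterwards. Its limit would be a critical value below $\eta$, hence negative. By \eqref{eq:polar}, this contradicts $p\to0$.

Thus every point outside $\mathcal Z(V)\setminus\mathcal Z_j$ lies outside $\mathcal Z(V^r)$ for all small $r$. Fatou's lemma gives
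\begin{equation}\label{eq:gain}
\limsup_{r\to0}\mathfrak m(\mathcal Z(V^r))\le(1-1/q)\,\mathfrak m(\mathcal Z(V)).
\end{equation}

\emph{Step 3: iteration.} Let $V^{(0)}$ have the empty schedule, and write $m_k=\mathfrak m(\mathcal Z(V^{(k)}))$. Stop if $m_k=0$. Otherwise, use \eqref{eq:gain} to append $(j_{k+1},r_{k+1})$ so that $m_{k+1}\le(1-\frac1{2q})m_k$. Let $\mathcal B_k$ be the set of initial points whose trajectories under $V^{(k)}$ converge to $\mathcal P^s$ with all sizes staying above $r_{k+1}^2\sigma_0$. By taking $r_{k+1}$ small, we also ensure that
\[
\mathfrak m(\mathcal B_k)\ge1-m_k-2^{-k}.
\]
Let $V$ have the resulting infinite schedule. All corrections after the $k$th are supported at sizes at most $r_{k+1}^2\sigma_0$. Trajectories from $\mathcal B_k$ are therefore the same under $V$ and $V^{(k)}$. Hence $\mathfrak m(\mathcal Z(V))\le m_k+2^{-k}\to0$. The remaining claims are in Lemma~\ref{lem:eq}.
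\end{proof}

We can now decide when the desired shape itself can be stabilized.

\begin{theorem}\label{thm:iff}
Under Assumption~\ref{as}, the following are equivalent.
\begin{enumerate}[(i)]
\item The framework $(\mathcal G_s,p^*)$ is globally rigid.
\item For some smooth potential of the sensed distances, the congruence class of $p^*$ is asymptotically stable and attracts almost every initial formation.
\item Statement (ii) holds for a potential of the distributed form \eqref{eq:V}.
\end{enumerate}
In particular, if $p^*$ spans $\R^d$ and $(\mathcal G,\mathcal A,p^*)$ is GIWR and globally GWR, then there is a distributed gradient law under which almost every trajectory converges exponentially to a formation congruent to $p^*$.
\end{theorem}
\begin{proof}
Assume (i), so that $\mathcal P^s$ is the congruence class. For the potential of Theorem~\ref{thm:main}, this class is the set of global minimizers. The negative sublevel sets are compact and contain no other critical point. This gives asymptotic stability, and hence (iii). Clearly (iii) implies (ii).

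Assume (ii), and suppose that $\ell(p')=\ell^*$ with $p'$ not congruent to $p^*$. Choose a compact neighborhood $\mathcal B$ of the class that lies in its region of attraction and excludes $p'$. Then $\min_{\partial\mathcal B}V>V(p^*)=V(p')$. Trajectories starting near $p'$ cannot enter $\mathcal B$, a contradiction. The last claim follows from Remark~\ref{rem:gwr} and Theorem~\ref{thm:main}.
\end{proof}

\begin{remark}
The constant in the exponential estimate depends on the initial formation. Near $\mathcal P^s$, the potential is the explicit function $U+\delta\psi(\ell_{12})$. Also, almost every trajectory avoids collisions between all pairs of agents at all finite times. Indeed, each set $\{p_i=p_j\}$ has codimension $d\ge2$, so the flow lines through it form a null set.
\end{remark}

\section{Example: a barrier creates incorrect minima}\label{sec:wheel}
The potential \eqref{eq:V} stays bounded when the whole formation shrinks at a fixed shape. One might prefer a potential that blows up whenever an edge becomes short. We show that this is impossible in general, even without the requirement that the law be distributed.

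Let $d=2$, and let $\mathcal G_s$ be the wheel with a hub and a rim of five agents. For $p\in\chi$, let $\beta_1,\dots,\beta_5\in(-\pi,\pi]$ be the signed angles between consecutive spokes. Let $\mathcal O\subset\chi$ be the open set on which the $\beta_i$ are all positive or all negative, and
\[
\sum_i|\beta_i|=2\pi,\qquad |\beta_i|+|\beta_j|<\pi\quad(i\ne j).
\]
It contains the regular pentagon with the hub at its center.

\begin{theorem}\label{thm:wheel}
Every $p^*\in\mathcal O$ is infinitesimally rigid and globally rigid, so Theorem~\ref{thm:iff} applies to it. However, every continuous potential $V$ of the sensed distances with compact sublevel sets in $\chi$ has a local minimum outside the closure of $\mathcal O$. If $V$ is also analytic, then a nonempty open set of initial formations does not converge to the desired shape.
\end{theorem}
\begin{proof}
Four consecutive triangles of the wheel are nondegenerate and cover all agents, which gives infinitesimal rigidity. A configuration with the same lengths as $p^*$ is obtained by reversing the angles in some index set $I$. The rim closes only if $\sum_{i\in I}|\beta_i|\in\{0,\pi,2\pi\}$. This sum is less than $\pi$ for $|I|\le2$ and greater than $\pi$ for $|I|\ge3$. So no angle or every angle is reversed, which proves global rigidity.

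The potential attains its minimum over $\chi\setminus\mathcal O$ at some $p$. Suppose that $p\in\partial\mathcal O$. After a reflection, its angles are nonnegative, sum to $2\pi$, and satisfy $\beta_i+\beta_j\le\pi$. Summing over $j\ne i$ gives $\beta_i\le2\pi/3$. If all the pair inequalities were strict, then any four angles would sum to less than $2\pi$, all angles would be positive, and $p$ would lie in $\mathcal O$. Hence $\beta_i+\beta_j=\pi$ for some pair, with $\beta_i,\beta_j\ge\pi/3$.

Reverse these two angles and keep the spoke lengths. The new angles sum to zero, so they define a configuration with the same ten lengths as $p$. It has angles of both signs, so it lies outside the closure of $\mathcal O$. It also has the same value of $V$.

In either case, the minimum over $\chi\setminus\mathcal O$ is attained outside the closure of $\mathcal O$, at a local minimum of $V$. For analytic $V$, this point is Lyapunov stable by (F1), so nearby trajectories never enter $\mathcal O$.
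\end{proof}

The theorem covers all sums of continuous edge terms that tend to infinity at zero and infinite length, with or without additional bounded continuous terms in the unsigned angles of the sensed triangles.

\section{Conclusion}\label{sec:con}
On a generically rigid, triangle-connected sensing graph, the distances and angles of any formation without coincident neighbors can be reached from almost every initial formation by a distributed gradient law. The exact shape can be stabilized in this way if and only if the sensing framework is globally rigid. The construction lets a wrongly shaped formation contract and uses the triangle sizes to schedule its correction. The wheel shows that a barrier against short edges can make incorrect minima unavoidable. Two questions remain open here: which conditions allow a bounded contraction, and what holds when the sensing graph is not triangle-connected or only edge terms are allowed.

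\section*{Appendix}
The idea that time-varying edge weights generate large groups of linear maps appears in \cite{costello,cbb2}. We need the following version for symmetric generators of rank one.

\begin{lemma}\label{lem:lie}
Let nonzero vectors $\kappa_1,\dots,\kappa_m$ span $\mathcal W\subset\R^n$, and suppose that the graph joining non-orthogonal pairs is connected. Consider a linear map that is the identity on $\mathcal W^\perp$ and maps $\mathcal W$ to itself with positive determinant. Then it is a finite product of matrices $\exp(t\kappa_i\kappa_i^\top)$ with $t\in\R$.
\end{lemma}
\begin{proof}
These products form the connected Lie group whose Lie algebra $\mathfrak g$ is generated by the $\kappa_i\kappa_i^\top$. It suffices to show that $\mathfrak g=\mathfrak{gl}(\mathcal W)$. For unit vectors $u,v$ with $c=\ip uv$,
\[
[uu^\top,vv^\top]=c\,(uv^\top-vu^\top),\qquad
[uu^\top,uv^\top-vu^\top]=uv^\top+vu^\top-2c\,uu^\top .
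\]
Thus, if $c\ne0$ and $uu^\top,vv^\top\in\mathfrak g$, then $uv^\top,vu^\top\in\mathfrak g$.

Suppose that $\mathfrak{gl}(\mathcal W')\subset\mathfrak g$ and that $\kappa_i$ is not orthogonal to $\mathcal W'$. The vectors $u\in\mathcal W'$ with $\ip u{\kappa_i}\neq0$ span $\mathcal W'$, so $\mathfrak{gl}(\mathcal W'+\R\kappa_i)\subset\mathfrak g$. Start from $\mathcal W'=\R\kappa_1$ and add the vectors along a spanning tree of the graph.
\end{proof}

\end{document}
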